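\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\st}{\mathrm{st}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\LP}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

\title{A Threshold Theorem for State-space Models:\\ Optimal Stable Approximation of Nonlinear Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a state-space model (SSM) can represent a nonlinear sequence relationship when all of its parameters are perturbed by an amount $\beta$. If the perturbation is constant in time, the optimal error is, up to absolute constants, $\beta$ plus the variation of the target under a change of size $\beta$ in the time unit, input gain and input offset. Below an absolute threshold, every other effect can be corrected by a deep SSM with real diagonal recurrence, tanh activations and bounded connection weights, whatever the memory of the target. If the perturbation drifts in time, the same law holds with the modulus of continuity of the target in the Skorokhod sense. The lower bounds also apply to dense, gated and selective recurrences. As a consequence, on bounded inputs, every target that SSMs can approximate can be approximated stably. This establishes the stable universality proposed by Wang and Li. With bounded weights, it requires growing depth.
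\end{abstract}

\section{Introduction}

State-space models such as S4 \cite{S4} and Mamba \cite{Mamba} alternate linear recurrences with pointwise nonlinearities. They are universal approximators \cite{WX}, but an approximant is useful only if it tolerates errors in its weights. The framework of \emph{stable approximation} \cite{WLL} asks for a tolerance that does not shrink as the model grows. Under this requirement, RNNs and fixed-depth SSMs with bounded, directly parameterized weights reach only targets with exponentially decaying memory \cite{LHEL,WLL,WL}. This is the curse of memory.

Wang and Li \cite{WL} proposed that reparameterizing the recurrent weights makes every nonlinear functional stably approximable. Their proof treats linear targets, sketches an extension to Volterra series, and assumes that the modes of the approximants are uniformly absolutely summable. This assumption restricts the target. For example, it excludes the kernel $(1+t)^{-1.1}\sin t$ (Section~\ref{sec:linear}). It leaves open both the universality claim and the question behind it: \textbf{for a given target, what is the smallest error that can be guaranteed under weight perturbations of size $\beta$?}

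We answer this question for all continuous targets. Some error is unavoidable. A model whose time constants are all one percent too long behaves like the correct model on a faster input, and a common error in the input gains or offsets can be hidden in the same way. Our main theorem says that these changes of units, together with an output error of order $\beta$, are the only obstruction. The remaining errors can be corrected inside the model, although they are adversarial, affect every unit, and are unknown when the model is designed.

Our contributions are as follows.
\begin{enumerate}
\item For static perturbations, the optimal error lies between $\beta+\frac12\omega^{\st}(\beta/C)$ and $C\beta+\omega^{\st}(C\beta)$, where $\omega^{\st}$ measures the sensitivity of the target to changes of units. In particular, every Boolean function of $T$ tokens can be computed at a weight tolerance that is independent of $T$.
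\item For perturbations that drift in time, the same bounds hold with the sensitivity $\omega^{\dr}$ to time warps and uniformly small input errors. A plain stack of SSM layers attains the upper bound.
\item Deep SSMs are stably universal, both with bounded weights and in the parameterization of \cite{WL}. For linear targets, the optimal error is governed by the smoothness of the kernel in logarithmic time. It is $\Theta(\beta)$ for every monotone kernel, however slowly it decays.
\end{enumerate}

\paragraph{Notation.} We write $|\cdot|_p$ for vector norms and the induced matrix norms, and $\|\cdot\|_p$ for function norms. The letter $C$, and the constants implied by $O(\cdot)$ and $\asymp$, are absolute unless a fixed target or kernel is under discussion. The first-order filter with rate $\lambda>0$ is
\[
\LP_\lambda u(t)=\int_0^\infty \lambda e^{-\lambda s}u(t-s)\,ds .
\]

\section{Background}

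This section defines the models, the targets, the perturbation errors, and the two moduli that characterize those errors.

\subsection{State-space models}

A \emph{network} has finitely many units. Unit $i$ has a set $P_i$ of parents among the earlier units, and its state is the unique bounded solution on $(-\infty,0]$ of
\begin{equation}\label{eq:model}
\dot h_i=e^{w_i}(-h_i+p_i),\qquad p_i=\sum_{j\in P_i}U_{ij}z_j+V_i^\top x+b_i,\qquad z_i=\tanh h_i .
\end{equation}
We call $e^{w_i}$ its \emph{rate}, $p_i$ its \emph{drive} and $z_i$ its \emph{signal}. A unit is \emph{internal} if it has no input term $V_i^\top x$. The output is $\widehat H(x)=c^\top z(0)+c_0$. This is a deep real diagonal SSM with skip connections and exponential reparameterization. The rate multiplies the whole right-hand side, as the trainable step size does in S4.

The \emph{rows} of the network are the vectors $(U_i,V_i,b_i)$ and $(c,c_0)$. The network has \emph{weight bound} $B\ge1$ if every row has $\ell^1$ norm at most $B$. The time-scale parameters $w_i$ are unrestricted. The \emph{depth} is the length of the longest path. A \emph{stack} is a layered network without skip connections: the first layer reads only $x$, each later unit reads the whole preceding layer, and the output reads the last layer.

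\subsection{Targets as nonlinear functionals}

A causal, time-homogeneous relationship has the form $H_t(x)=H(x(t+\cdot))$, so it is determined by a single functional $H$ of the past. Let $\mathcal X$ be the unit ball of $L^\infty((-\infty,0];\mathbb R^d)$, with the max norm on $\mathbb R^d$. We give $\mathcal X$ the weak-$*$ topology, in which it is compact and metrizable.

\begin{definition}[Target]
A target is a continuous function $H:K\to[-1,1]$ on a nonempty closed set $K\subset\mathcal X$.
\end{definition}

On $K=\mathcal X$ this includes, after scaling, all finite Volterra series with integrable kernels. On uniformly Lipschitz inputs it is the fading memory class of \cite{BC}. By induction and dominated convergence, each $z_i(t)$ is jointly continuous in the input and the parameters. Continuity of $H$ is therefore necessary for uniform approximation, even without stability.

\subsection{Perturbation errors and moduli of the target}

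\begin{definition}[Perturbation error]
A \emph{$\beta$-perturbation} changes every $w_i$ by at most $\beta$ and every row by at most $\beta$ in $\ell^1$. It is \emph{static} if it is constant in time. A \emph{drifting} perturbation may depend measurably on time. With $\widetilde H$ denoting the perturbed output, set
\[
E^{\st}(\beta)=\sup_{\text{static}}\ \sup_{x\in K}|H(x)-\widetilde H(x)|,\qquad
E^{\dr}(\beta)=\sup_{\text{drifting}}\ \sup_{x\in K}|H(x)-\widetilde H(x)| .
\]
\end{definition}

Perturbations act on the connections present in the architecture. In a stack these are all entries of the layer matrices, including those whose nominal value is zero.

\begin{definition}[Moduli]
Inputs $x,y$ are \emph{$r$-affinely close} if
\[
y(\kappa t)=Ax(t)+a\quad\text{a.e.},\qquad\text{with }|\log\kappa|,\ |A-I|_\infty,\ |a|_\infty\le r .
\]
An \emph{$r$-warp} is an increasing bijection $\phi$ of $(-\infty,0]$ whose difference quotients lie in $[e^{-r},e^r]$. Inputs $x,y$ are \emph{$r$-warp close} if $\|y\circ\phi-x\|_\infty\le r$ for some $r$-warp. Let $\omega^{\st}(r)$ and $\omega^{\dr}(r)$ be the suprema of $|H(x)-H(y)|$ over pairs in $K$ that are $r$-affinely close and $r$-warp close, respectively.
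\end{definition}

Warp closeness is Billingsley's form of the Skorokhod distance \cite{Bil}. We have
\begin{equation}\label{eq:vanish}
\omega^{\st}(r)\le\omega^{\dr}(2r)\longrightarrow0\qquad(r\to0).
\end{equation}
Indeed, if $x,y$ are $r$-warp close and $r\le1$, a change of variables gives $|\int_t^0(x-y)|_\infty\le Cr|t|$. Thus $x-y\to0$ weak-$*$ as $r\to0$, and $H$ is uniformly continuous on the compact set $K$.

\section{Main results}

We first identify the error that no model can avoid. We then show that it can be attained, and deduce stable universality. The proofs are in Appendix~\ref{app:proofs}.

\subsection{The unavoidable error}

\begin{theorem}[Lower bound]\label{thm:lower}
For every target, every network with weight bound $B$, and every $\beta\ge0$,
\[
E^{\st}(\beta)\ge\beta+\tfrac12\,\omega^{\st}\!\Big(\frac{\beta}{2B}\Big),\qquad
E^{\dr}(\beta)\ge\beta+\tfrac12\,\omega^{\dr}\!\Big(\frac{\beta}{2B}\Big).
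\]
The same bounds hold for any model $\dot h=e^w\odot F(h,Vx+b)$, $\widehat H=G(h(0))+c_0$ with $|V|_\infty\le B$ in which $w,V,b,c_0$ are perturbed, provided each input and perturbation determines a unique bounded solution.
\end{theorem}

The second statement covers complex, dense, gated and selective recurrences of this form. By the next two theorems, none of them can improve on the diagonal model \eqref{eq:model} except through constants.

\subsection{A threshold theorem for static perturbations}

\begin{theorem}[Threshold theorem]\label{thm:static}
There are absolute constants $\beta_0>0$ and $C$ with the following property. For every target and every $\eps>0$, some network with weight bound $11$ satisfies
\[
E^{\st}(\beta)\le C\beta+\omega^{\st}(C\beta)+\eps\qquad\text{for all }\beta\in[0,\beta_0].
\]
\end{theorem}

The constants do not depend on the target, the input dimension, or $\eps$. One network serves all perturbation levels. When $\omega^{\st}$ vanishes near zero, that network resolves timing and amplitude differences far smaller than the errors in its own components.

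The proof has three parts. A lattice argument reduces approximation to separating two given inputs. Compactness then lets us choose the separating unit \emph{after} the perturbations of all possible units have been fixed. The last part is a rigidity statement. If no unit separates the inputs, the two runs are related by one time warp, which preserves the order of the values of every signal. Short reference pulses then force the warp to be linear and the relation between the inputs to be affine.

\subsection{Drifting perturbations}

\begin{theorem}[Optimal error under drift]\label{thm:drift}
With $\beta_0$ and $C$ absolute, for every target and every $\eps>0$, some stack with weight bound $11$ satisfies
\[
E^{\st}(\beta)\le E^{\dr}(\beta)\le C\beta+\omega^{\dr}(C\beta)+\eps\qquad\text{for all }\beta\in[0,\beta_0].
\]
Given $\Lambda>0$, the stack can be chosen with all first-layer rates at least $\Lambda$ and all later rates at least $\Lambda W$, where $W$ is its largest layer width.
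\end{theorem}

The last sentence shows that no eigenvalue needs to approach the stability boundary. The memory is held in pulses that travel through the layers, and the activation restores their amplitude as they go.

\subsection{Stable universality}

\begin{corollary}[Universality and the role of depth]\label{cor:universal}
Every target admits stacks with weight bound $11$ whose errors satisfy $\lim_{\beta\to0}\limsup_{n\to\infty}E^{\dr}_n(\beta)=0$. On the other hand, a target that is a uniform limit of networks with a common weight bound and a common depth bound has $\omega^{\dr}(r)=O(r)$.
\end{corollary}

Section~\ref{sec:linear} gives a linear target that violates the last condition. Thus depth cannot be replaced by width when the weights are bounded.

The formulation in \cite{WL} uses the layers
\begin{equation}\label{eq:source}
\dot h^\ell=f(w^\ell)\odot h^\ell+U^\ell z^{\ell-1}+b^\ell,\qquad z^\ell=\tanh h^\ell,\qquad z^0=x,\qquad\widehat H=c^\top z^L(0).
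\end{equation}
Each of $\operatorname{Diag}(w^\ell),U^\ell,b^\ell,c$ is perturbed statically by at most $\beta$ in $|\cdot|_2$, and the error includes the time derivative. Let $E_n(\beta)$ be the supremum of $|H-\widetilde H|+|\dot H-\dot{\widetilde H}|$ over $K$ and over these perturbations of the $n$th model. Put $E=\limsup_nE_n$.

\begin{theorem}[Stable universality in the Sobolev norm]\label{thm:source}
Let $K$ be invariant under $x\mapsto x(t+\cdot)$ for $t\le0$. Let $H$ be a target with $\frac{d}{dt}H_t(x)=\dot H(x(t+\cdot))$ for some $\dot H\in C(K)$. Let $f(w)$ be $-e^w$, $-\log(1+e^w)$ or $w$. Then there is a sequence of models \eqref{eq:source} for which $E(0)=0$ and $E$ is continuous at $0$. For the last two choices of $f$, $E$ is continuous on all of $[0,\beta_0]$, so the approximation is $\beta_0$-stable in the sense of \cite{WL}.
\end{theorem}

Like the definition in \cite{WL}, this statement imposes no bound on the weights or the depth. It is therefore consistent with their curse of memory theorem, which assumes both. Without a weight bound, rescaling can suppress additive errors, and this is why we state the sharp results with one.

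\section{Examples}

We evaluate the moduli for linear functionals and for token sequences.

\subsection{Linear functionals}\label{sec:linear}

Let $d=1$, $K=\mathcal X$ and $H(x)=\int_0^\infty\rho(s)x(-s)\,ds$ with $\|\rho\|_1\le1$. Define
\[
\Omega(r)=\sup_{|\log\kappa|\le r}\ \|\kappa\rho(\kappa\,\cdot)-\rho\|_1 .
\]
This is the $L^1$ modulus of continuity of $q(u)=e^u\rho(e^u)$.

\begin{corollary}\label{cor:linear}
Let $0<\beta\le\beta_0$. Over stacks with weight bound $11$, and also over all networks with that bound,
\[
\inf E^{\st}(\beta)\asymp\inf E^{\dr}(\beta)\asymp\beta+\Omega(\beta),
\]
with absolute constants. If $\rho\ge0$ is nonincreasing, then $\Omega(\beta)\le2\beta$. If in addition $\rho\le1$ and $\int_T^\infty\rho\le\beta$ for some $T\ge2$, then a stack of at most $\beta^{-C}\log T$ units achieves $E^{\dr}(\beta)\le C\beta$.
\end{corollary}

The condition $\Omega(r)=O(r)$ holds exactly when $q$ agrees a.e.\ with a function of bounded variation. It fails for $\rho(t)=0.1(1+t)^{-1.1}\sin t$, so this target needs growing depth when the weights are bounded. It also violates the assumption $\sup_m\sum_i|c_i|/|f(w_i)|<\infty$ of \cite{WL}. Under that assumption the approximants are combinations of normalized monotone kernels with bounded total mass, which forces $\Omega(r)=O(r)$.

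\subsection{Token sequences}

Let $K_T$ be the finite set of scalar inputs that vanish before time $-T$ and equal $+1$ or $-1$ on each of the next $T$ unit intervals.

\begin{corollary}
There is an absolute $\beta_1>0$ such that, for every $T$, every $H:K_T\to\{\pm1\}$ has a network with weight bound $11$ and $E^{\st}(\beta_1)\le0.1$. If $H$ is the product of the tokens and $T\ge3$, every network with weight bound $B$ has $E^{\dr}(\beta)\ge1$ for $\beta\ge CB/T$.
\end{corollary}

\begin{proof}
Suppose $y(\kappa t)=Ax(t)+a$ with $x,y\in K_T$ and $|A-1|<1$. The remote past gives $a=0$, the supports give $\kappa=1$, and then $x=y$. So $\omega^{\st}(r)=0$ for $r<1$, and Theorem~\ref{thm:static} applies. Next take the inputs that switch once from $+1$ to $-1$, at times $-\lfloor T/2\rfloor$ and $-\lfloor T/2\rfloor-1$ respectively. They are $C/T$-warp close and have opposite products, so Theorem~\ref{thm:lower} applies.
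\end{proof}

\section{Related works}

\paragraph{RNNs and SSMs.} The closest works are \cite{WLL}, which introduced the perturbation error, and \cite{WL}, which proposed stable universality. Both build on the linear theory of \cite{LHEL}. Zucchet and Orvieto \cite{ZO} analyze how parameter sensitivity grows with memory, and HOPE \cite{HOPE} gives a robust Hankel parameterization of linear layers. Song \cite{Song} proves sharp state complexity bounds and necessary contraction margins for algebraic memory. To our knowledge, the optimal perturbation error of a general nonlinear target has not been determined before.

\paragraph{Reliable computation.} Signal restoration and thresholds for unreliable components go back to von Neumann \cite{vN}. Random analog noise limits discrete-time recurrent networks to finite automata or less \cite{MO,MS}. Static mismatch is usually handled by measuring the device and adapting its weights \cite{Binas}, whereas our weights are fixed in advance. Beta-encoders \cite{DDGV} are a precedent for accurate measurement with inaccurate parts. Our gates use the three-valued logic of metastability-containing circuits \cite{FFL}. Comparing an input with a ramp through a single comparator, as we do in Lemma~\ref{lem:static}, is the idea of the classical single-slope converter. The covering argument comes from the lattice form of the Stone--Weierstrass theorem \cite{Stone}.

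\paragraph{Fading memory and time warping.} Unperturbed universality is due to Boyd and Chua \cite{BC}. Tallec and Ollivier \cite{TO} derive gating from invariance under time warps, and Theorem~\ref{thm:lower} uses the same change of variables. Wu and Sepulchre \cite{WS} study memories that are covariant under dilation. The Skorokhod distance has been used to define the robustness of timed systems \cite{HOS}. The matcher in Lemma~\ref{lem:drift} is a noise-tolerant version of dynamic time warping \cite{SC}.

\section{Conclusion}

When depth may grow, stable approximation is limited by the sensitivity of the target to changes of units, or to time warps if the weights drift. Slow decay of memory is not itself an obstruction.

The results concern representation, in continuous time and with arbitrarily fast rates. They do not address training. The general proofs use compactness and give no bound on model size; Corollary~\ref{cor:linear} gives one for monotone kernels. Theorem~\ref{thm:static} uses skip connections and does not perturb absent connections. For dense stacks under static perturbations, our bounds match for linear targets, while for nonlinear targets they leave the gap between $\omega^{\st}$ and $\omega^{\dr}$.

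\appendix

\section{Theoretical backgrounds}

\subsection{Noisy runs and fast units}

A \emph{$\delta$-noisy run} is a bounded solution of
\begin{equation}\label{eq:noise}
\dot h_i=\lambda_i(-h_i+p_i+n_i),\qquad|n_i(t)|\le\delta,
\end{equation}
where $\lambda_i=e^{w_i}$ and the coefficients of $p_i$ have their nominal values. In such a run $|h_i-\LP_{\lambda_i}p_i|\le\delta$.

A drifting $\beta$-perturbation with $\beta\le1$ changes each drive by at most $\beta$, keeps $|h_i|\le B+1$, and multiplies each rate by a factor within $2\beta$ of $1$. It therefore gives a run with noise at most $3\beta+2\beta(2B+1)\le9B\beta$. All networks that we construct have $B=11$, so their runs are $100\beta$-noisy. We fix $\delta_0=10^{-3}$ and take $\beta_0\le10^{-5}$ sufficiently small.

For $\delta\le1$, each $z_j$ is $2(B+1)\lambda_j$-Lipschitz, and $|\LP_\lambda p-p|\le\operatorname{Lip}(p)/\lambda$. Hence, given $\eta>0$, an internal unit whose rate is large enough compared with those of its parents satisfies two bounds:
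\[
|h_i-p_i|\le\delta+\eta\ \text{ in every $\delta$-noisy run},\qquad
|h_i-\tilde p_i|\le\eta\ \text{ under every static $\beta_0$-perturbation},
\]
where $\tilde p_i$ is the perturbed drive. We call such a unit \emph{$\eta$-fast}. The rates of fast units are always chosen in the order of the units. When an interval below extends past time $0$, we continue the input and the noise arbitrarily, which is harmless by causality.

\subsection{Gates, restorers and delays}

A signal is \emph{high} at time $t$ if $z(t)>\frac12$ and \emph{low} if $z(t)<-\frac12$. Let $0<\delta\le\delta_0$, and consider $\delta$-fast units in a $\delta$-noisy run. The drives
\[
4z,\qquad-4z,\qquad4z_1+4z_2+3,\qquad4z_1+4z_2-3
\]
define a \emph{buffer}, a NOT gate, an OR gate ($\vee$) and an AND gate ($\wedge$). A buffer preserves high and low, and NOT exchanges them. OR is high if either argument is high, and low if both are low. AND is high if both arguments are high, and low if either is low. In each case the drive exceeds $1$ in modulus, and $\tanh(1-2\delta_0)>\frac12$.

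Let $g\approx0.9993$ be the positive fixed point of $\tanh(4\,\cdot)$. Since $\tanh'(1.75)<\frac18$,
\begin{equation}\label{eq:contract}
|\tanh(4z+n)-g|\le\tfrac12|z-g|+\tfrac18|n|\qquad(\tfrac12\le z\le1,\ |n|\le\tfrac14).
\end{equation}
For $z\ge2\delta$ and $|n|\le2\delta$ we also have $\tanh(4z+n)\ge\tanh3z\ge\min(2z,0.6)$. So a chain of $O(\log(1/\delta))$ buffers maps values $\ge2\delta$ to within $\delta$ of $g$, and values $\le-2\delta$ to within $\delta$ of $-g$. By monotonicity its output always lies in $[-g-\delta,g+\delta]$. We call this chain a \emph{restorer}.

\begin{lemma}[Delay]\label{lem:delay}
For every $s>0$ there is a chain $D_s$ with the following property in every $\delta$-noisy run. If its input is at least $2\delta$ throughout $[t-s-13\delta s,\ t-s+13\delta s]$, then its output at time $t$ is within $\delta$ of $g$. The same holds with signs reversed. The chain can have $O(\delta^{-1}\log^2(1/\delta))$ units. By lengthening it, all its rates can be made arbitrarily large.
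\end{lemma}

\begin{proof}
Take $N\ge\delta^{-1}\log_2(1/\delta)$, $\sigma=s/N$ and $\lambda=(\log2)/\sigma$. A \emph{stage} is a restorer followed by a unit with rate $\lambda$ whose drive is the restored signal. Suppose the input of a stage is at least $2\delta$ on $[a,b]$, where $b-a\ge\sigma\log_2(1/\delta)$. Then its last state satisfies
\[
h\ge-g-2\delta+2g\,\LP_\lambda1_{[a,b]} .
\]
On $[a+\sigma(1+12\delta),b]$ we have $\LP_\lambda1_{[a,b]}\ge1-2^{-1-12\delta}$. On $[b,b+\sigma(1-12\delta)]$ we have $\LP_\lambda1_{[a,b]}\ge(1-\delta)2^{-1+12\delta}$. Both bounds are at least $\frac12+3\delta$. Hence $h\ge3\delta$, and the output of the stage is at least $2\delta$, on $[a+\sigma(1+12\delta),\ b+\sigma(1-12\delta)]$.

Let $D_s$ consist of $N$ stages and a final restorer. The initial interval has length $26\delta s$ and loses $24\delta s$ in total. Its length therefore stays at least $\sigma\log_2(1/\delta)$, and it ends as $[t-\delta s,t+\delta s]$.
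\end{proof}

\subsection{The covering construction}\label{app:cover}

Let $S_1,S_0$ be nonempty compact spaces. Their points will be inputs, perturbations or times. Suppose that for each $(a,b)\in S_1\times S_0$ some unit $Q_{ab}$ is high on an open neighborhood $O_{ab}$ of $a$ and low on an open neighborhood $O'_{ab}$ of $b$. For each $a$, choose a finite set $Y_a$ such that the sets $O'_{ab}$, $b\in Y_a$, cover $S_0$. Then choose a finite set $X$ such that the sets $O_a=\bigcap_{b\in Y_a}O_{ab}$, $a\in X$, cover $S_1$. The tree of gates
\begin{equation}\label{eq:cover}
Z=\bigvee_{a\in X}\ \bigwedge_{b\in Y_a}Q_{ab}
\end{equation}
is high on all of $S_1$ and low on all of $S_0$.

\section{Proofs for theorems and lemmas}\label{app:proofs}

\subsection{Proof for Theorem~\ref{thm:lower}}

Put $r=\beta/(2B)$. Let $x,y\in K$, and let $h$ be the unperturbed trajectory for $y$.

Suppose $x,y$ are $r$-affinely close. Replace $(w_i,V_i^\top,b_i)$ by $(w_i+\log\kappa,\ V_i^\top A,\ b_i+V_i^\top a)$. This is a static $\beta$-perturbation, and its trajectory for $x$ is $h(\kappa\,\cdot)$.

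Suppose instead that they are $r$-warp close. Replace $(w_i,b_i)$ by $(w_i+\log\dot\phi,\ b_i+V_i^\top(y\circ\phi-x))$. This is a drifting $\beta$-perturbation, and its trajectory for $x$ is $h\circ\phi$.

In both cases $\widetilde H(x)=\widehat H(y)$. We may also shift $c_0$ by $\pm\beta$, so the corresponding error is at least
\[
\beta+\max\{|H(x)-\widehat H(y)|,\ |H(y)-\widehat H(y)|\}\ge\beta+\tfrac12|H(x)-H(y)| .
\]
The argument does not use the form of $F$ or $G$. \qed

\subsection{Separating two inputs under drift}

\begin{lemma}\label{lem:drift}
Let $0<\delta\le\delta_0$, and suppose $x,y\in\mathcal X$ are not $100\delta$-warp close. Then there are a network with weight bound $11$, a unit $Q$, and neighborhoods $O\ni x$ and $O'\ni y$, with the following property. In every $\delta$-noisy run, $Q$ is high at time $0$ if the input lies in $O$, and low at time $0$ if it lies in $O'$. Only parentless units read the input, and their rates can be taken arbitrarily large.
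\end{lemma}

\begin{proof}
\emph{Construction.} Put $\gamma=14\delta$. For small $\tau>0$, let $n=\lceil\tau^{-2}\rceil$. For an input $u$ write $\bar u=\LP_{1/\tau}u$, which is $2/\tau$-Lipschitz. Put $a_j=\bar x(-j\tau)$ for $0\le j\le n$.

For each $j$, take $2d$ units with rate $1/\tau$ and drives $5.5\gamma\pm(u_k-a_{j,k})$, $1\le k\le d$. Restore their signals and combine them by AND gates. The resulting unit $T_j$ is high when $|\bar u(t)-a_j|_\infty\le5\gamma$, and low when $|\bar u(t)-a_j|_\infty\ge6\gamma$. Define
\[
Q_n=T_n,\qquad Q_j=T_j\wedge\big(D_{\tau(1-\gamma)}Q_{j+1}\ \vee\ D_{\tau(1+\gamma)}Q_{j+1}\big),\qquad Q=Q_0 .
\]
For both delays, the window in Lemma~\ref{lem:delay} has half-length at most $\gamma\tau$.

\emph{Acceptance.} Let $O$ be the open set of inputs $u$ with $|\bar u(-j\tau)-a_j|_\infty<\gamma$ for all $j$. For $u\in O$, the unit $T_j$ is high on $I_j=-j\tau+[-2\gamma\tau,2\gamma\tau]$. If $Q_{j+1}$ is high on $I_{j+1}$, its two delayed copies are high on the two closed halves of $I_j$. By downward induction, $Q_j$ is high on $I_j$ for every $j$.

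\emph{Rejection.} Suppose $Q$ is not low at time $0$. Tracing back through the gates and delays, we find times $0=t_0>t_1>\dots>t_n$ such that $Q_j$ is not low at $t_j$ and
\begin{equation}\label{eq:chain}
|t_j-t_{j+1}-\tau|\le2\gamma\tau,\qquad|\bar u(t_j)-a_j|_\infty\le6\gamma .
\end{equation}
Weak-$*$ convergence of $u$ implies locally uniform convergence of $\bar u$. So the inputs that admit times satisfying \eqref{eq:chain} form a closed set. Let $O'$ be its complement. It remains to show that $y\in O'$ for all small $\tau$.

Suppose that $y$ admits such times along a sequence $\tau\to0$. Interpolate $-j\tau\mapsto t_j$ linearly. The slopes lie in $[1-2\gamma,1+2\gamma]$, so a subsequence of the interpolants converges locally uniformly to a $6\gamma$-warp $\phi$.

Consider the step functions equal to $\bar y(t_j)$ on $(-(j+1)\tau,-j\tau]$. We claim that they converge to $y\circ\phi$ in $L^1_{\rm loc}$. With the times $t_j$ held as they are, this is clear when $y$ is replaced by a bounded continuous function. In general, $y$ differs from such a function by some $v$ with $\|v\|_1$ arbitrarily small. The $t_j$ are $\tau/2$-separated, so $\sum_j\tau|\bar v(t_j)|_\infty\le3\|v\|_1$, and also $\|v\circ\phi\|_1\le2\|v\|_1$. This proves the claim. In the same way, the step functions with values $a_j$ converge to $x$.

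Passing to the limit in \eqref{eq:chain} gives $\|y\circ\phi-x\|_\infty\le6\gamma\le100\delta$, contrary to the hypothesis.
\end{proof}

The constant in this lemma is independent of $d$. The next proof depends on that fact.

\subsection{Separating two inputs under static perturbations}

\begin{lemma}[Rigidity]\label{lem:static}
There is an absolute constant $C_1$ with the following property. Let $0<\beta\le\beta_0$, and suppose $x,y\in\mathcal X$ are not $C_1\beta$-affinely close. Then there are a network with weight bound $11$, a unit $Q$, and neighborhoods $O\ni x$ and $O'\ni y$, such that under every static $\beta$-perturbation $Q$ is high at time $0$ on $O$ and low at time $0$ on $O'$.
\end{lemma}

\begin{proof}
\textbf{Step 0: fixing the perturbations first.} Build an infinite network $\mathcal U$ in rounds $1,2,\dots$. In each round, add a new unit for every finite set of parents from earlier rounds, every rate, and every row of norm at most $11$, with or without an input term. Each unit has finitely many ancestors. Any finite network with weight bound $11$, attached to units of $\mathcal U$, has a copy in $\mathcal U$.

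The set $\Pi$ of static $\beta$-perturbations of $\mathcal U$ is a product of compact sets, hence compact. Each $z_i(0)$ is continuous on $\Pi$. Suppose that for every $(P,P')\in\Pi^2$, some unit is high at time $0$ under $(P,x)$ and low at time $0$ under $(P',y)$. Apply \eqref{eq:cover} with $S_1=S_0=\Pi$, and keep only the ancestors of $Z$. This finite network separates $x$ from $y$ under all static $\beta$-perturbations. Joint continuity and compactness of its perturbation set give the neighborhoods $O$ and $O'$.

Otherwise, fix $P,P'$ for which no such unit exists. Write $h_i,z_i$ for the \emph{first run} $(P,x)$, and $h_i',z_i'$ for the \emph{second run} $(P',y)$. We show that $x,y$ are $C\beta$-affinely close, which proves the lemma. All units below are units of $\mathcal U$, and we may choose them with knowledge of both runs.

\medskip\noindent\textbf{Step 1: a common warp.} Put $r=10^4\beta\le0.1$. For a finite set $F$ of units, regard $z_F$ and $z'_F$ as inputs of dimension $|F|$. They are $r$-warp close. If they were not, the network of Lemma~\ref{lem:drift} with $\delta=100\beta$, attached to $F$, would separate the runs.

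The $r$-warps form a compact set under locally uniform convergence. The signals are continuous, so the warps that work for $F$ form a closed subset. By the finite intersection property, one $r$-warp $\phi$ satisfies
\begin{equation}\label{eq:shadow}
|z_i(t)-z'_i(\phi(t))|\le r\qquad\text{for all units $i$ and all $t\le0$.}
\end{equation}

\medskip\noindent\textbf{Step 2: the warp preserves order.} We first describe how to \emph{amplify} a strict inequality $z(s)<z(t)$. Let $m$ be the midpoint of the two values and $\Delta$ their difference. Append a fast unit with drive $4(z-m)$. The tanh of its perturbed drive is an increasing, $5$-Lipschitz function of $z$, with slope at least $3$ on $|z-m|\le\frac18$. If the unit is fast enough, the new difference is at least $2\min(\Delta,\frac14)$. Repeat until the difference is at least $\frac12$, and then once more. The last unit $\zeta$ is low at $s$ and high at $t$.

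The number of steps is bounded in terms of the initial $\Delta$ alone. We can therefore choose the units so fast that, in the second run, $\zeta'$ is within $0.1$ of an increasing function of $z'$. If $z'(\phi(s))\ge z'(\phi(t))$, then $\zeta'(\phi(t))-\zeta'(\phi(s))\le0.2$. But \eqref{eq:shadow} shows that this difference exceeds $1-2r$. The same argument applies with the runs exchanged, so for every unit
\begin{equation}\label{eq:order}
h_i(s)<h_i(t)\iff h'_i(\phi(s))<h'_i(\phi(t)).
\end{equation}

\medskip\noindent\textbf{Step 3: once the input has varied, some internal state is moving.} Let $t_*\in[-\infty,0]$ be the supremum of the times $t$ such that $x$ is a.e.\ constant on $(-\infty,t]$. Call the $d$ parentless units with rate $1$ and drives $x_1,\dots,x_d$ the \emph{coordinate units}. Their perturbed input matrix is invertible in each run. So if they are all constant on a half-line, the input is constant there too.

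If $t_*$ is finite, then $x$ equals a constant $x_*$ on $(-\infty,t_*]$, and all states of the first run are constant there. By \eqref{eq:order}, $y$ equals a constant $y_*$ on $(-\infty,\phi(t_*)]$.

We claim that \emph{for each $t\in(t_*,0)$, some internal unit has $\dot h(t)\ne0$.} Some coordinate unit has $z(s)\ne z(t)$ for some $s<t$. Amplifying, and negating if necessary, gives a unit that is low at $t$ and high on an interval $J\subset(-\infty,t)$. Append $k$ buffers. The perturbed map of a buffer is increasing, and it sends each of $[-1,-\frac12]$ and $[\frac12,1]$ into itself with Lipschitz constant at most $\frac12$. So if the buffers are fast enough, the last signal satisfies
\[
\zeta_k\ge\zeta_k(t)-3\cdot2^{-k}\ \text{ everywhere},\qquad\zeta_k\ge\zeta_k(t)+1\ \text{ on }J .
\]
For large $k$ it follows that $\LP_\lambda\zeta_k(t)>\zeta_k(t)$ for all $\lambda\in[\frac12,2]$. The unit with nominal rate $1$ and drive $\zeta_k$ then has $\dot h(t)<0$. This proves the claim.

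In Steps 4--6 we assume $t_*<0$.

\medskip\noindent\textbf{Step 4: reference pulses.} Fix $t_1,\dots,t_n\in(t_*,0)$ and $M\ge3$. Put $J_1=[\frac1M,1-\frac1M]$ and $J_0=[-M,0]\cup[1,M]$. Let
\[
S_1=\bigcup_k(t_k+\tau J_1),\qquad S_0=\bigcup_k(t_k+\tau J_0),
\]
and add $t_*$ to $S_0$ if it is finite. We claim that for all small $\tau$, each point of $S_1$ is distinguished from each point of $S_0$ by some state of the first run.

Consider indices $k,l$. If some state differs at $t_k$ and $t_l$, continuity suffices. Otherwise all states agree at $t_k$ and $t_l$, which includes the case $k=l$. An internal state is $C^1$, and its derivative is a function of the current states. So the unit that Step 3 provides for $t_k$ has the same value and the same nonzero derivative at both times. Uniformly in $a\in J_1$ and $b\in J_0$,
\[
h(t_k+\tau a)-h(t_l+\tau b)=\tau\dot h(t_k)(a-b)+o(\tau)\ne0 .
\]
Finally, all internal derivatives vanish at $t_*$, so some state differs at $t_*$ and $t_k$. This proves the claim.

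Amplification and \eqref{eq:cover} now give a unit that is high on $S_1$ and low on $S_0$. After one more buffer its modulus on these sets exceeds $0.9$. By \eqref{eq:shadow}, in the second run it is then high on $\phi(S_1)$ and low on $\phi(S_0)$.

Append enough sufficiently fast buffers, and call the last one $R$. By the contraction property used in Step 3, each of
\[
R|_{S_1},\qquad R|_{S_0},\qquad R'|_{\phi(S_1)},\qquad R'|_{\phi(S_0)}
\]
is within $1/M$ of a constant level. By \eqref{eq:contract}, these levels are within $C\beta+1/M$ of $g,-g,g,-g$.

\medskip\noindent\textbf{Step 5: the warp is linear.} Call $t\in(t_*,0)$ \emph{good} if it is a Lebesgue point of $x$, $\phi$ is differentiable at $t$, and $\phi(t)$ is a Lebesgue point of $y$. Since $\phi$ is bi-Lipschitz, almost every $t\in(t_*,0)$ is good.

Choose measuring directions $v_1,\dots,v_d$ as follows. If $t_*=-\infty$, put $v_j=\frac14e_j$. If $t_*$ is finite, fix a good time $t_1$ with $u=x_*-x(t_1)\ne0$, and include it in every sample below. Choose $j_0$ with $|u_{j_0}|=|u|_\infty$, and put
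\[
v_j=\tfrac14e_j+\tfrac12\sign(u_{j_0})e_{j_0},\qquad\text{so that}\qquad v_j^\top u\ge\tfrac14|u|_\infty .
\]
In both cases the matrix $V$ with rows $v_j^\top$ has $|V|_\infty\le\frac34$ and $|V^{-1}|_\infty\le12$.

Fix $j$ and good times $t_1,\dots,t_n$. For each $M$, take $\tau=\tau_M\le1/M$ and $R$ from Step 4. Consider the unit with nominal rate $1/\tau$ and drive $v_j^\top x+4R$. Pass to a subsequence $M\to\infty$ along which the four levels converge, as do the perturbed rows of this unit and its perturbed rates multiplied by $\tau$. Denote the limiting input vectors in the two runs by $v,v'$ and the limiting scaled rates by $\mu,\mu'$.

Write $\pi_\mu=\LP_\mu1_{[0,1]}$. By Step 4 and the definition of a good time, for every $s\ge0$ the state of this unit satisfies
\begin{align*}
h(t_k+\tau s)&\to a_k+G\,\pi_\mu(s),& a_k&=v^\top x(t_k)+b,\\
h'(\phi(t_k+\tau s))&\to a'_k+G'\pi_{\mu_k}(s),& a'_k&=v'^\top y(\phi(t_k))+b' .
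\end{align*}
Here $\mu_k=\mu'\dot\phi(t_k)$. The constants $b,b'$ absorb the low levels, and $G,G'=8g+O(\beta)$. None of $b,b',G,G'$ depends on $k$. If $t_*$ is finite, then also $h(t_*)\to a_0=v^\top x_*+b$ and $h'(\phi(t_*))\to a_0'=v'^\top y_*+b'$. Taking limits in \eqref{eq:order} gives
\begin{equation}\label{eq:limit}
a_k+G\pi_\mu(s)<a_l+G\pi_\mu(s')\ \Longrightarrow\ a'_k+G'\pi_{\mu_k}(s)\le a'_l+G'\pi_{\mu_l}(s').
\end{equation}
When $t_*$ is finite, the index $0$ is allowed on either side, with its pulse terms omitted.

Suppose $\mu_k\ne\mu$, and choose $\nu$ strictly between them. We compare the start of the pulse with its tail, taking $s=e^{-\nu s'}$ and $s'\to\infty$. For any $\lambda>0$,
\[
\pi_\lambda(s)\sim\lambda e^{-\nu s'},\qquad\pi_\lambda(s')=(e^\lambda-1)e^{-\lambda s'} .
\]
For large $s'$, these two numbers are in opposite strict orders for $\lambda=\mu$ and for $\lambda=\mu_k$. This contradicts \eqref{eq:limit} with $l=k$.

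Hence $\dot\phi(t_k)=\mu/\mu'$ for every $k$. The sample was arbitrary, so $\dot\phi$ has a single value $\kappa$ at all good times. Thus $\phi(t)=\kappa t$ on $(t_*,0]$, and $|\log\kappa|\le2\beta$.

\medskip\noindent\textbf{Step 6: the amplitudes are affinely related.} We have $|a_l-a_k|\le2<G\pi_\mu(1)$. If $a_l>a_k$ and $k\ge1$, there is therefore $s_0\in(0,1)$ with $a_k+G\pi_\mu(s_0)=a_l$. Apply \eqref{eq:limit} in both directions, with $s'=0$ and with $s$ tending to $s_0$ from either side. This gives $a'_k+G'\pi_\mu(s_0)=a'_l$, that is,
\begin{equation}\label{eq:affine}
a'_l-a'_k=\frac{G'}{G}(a_l-a_k).
\end{equation}
If $a_l=a_k$ and $k,l\ge1$, letting $s\downarrow0$ gives $a'_l\le a'_k$, and symmetry gives equality. If $t_*$ is finite, then $a_0-a_1\ge(\frac14-\beta)|u|_\infty>0$, so \eqref{eq:affine} holds for $l=0$, $k=1$. Hence it holds for all indices.

Put $v''=(G'/G)v$. We have found $v',v''$ within $C\beta$ of $v_j$ in $\ell^1$, and $\alpha\in[-2,2]$, such that
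\[
v'^\top y(\kappa t)=v''^\top x(t)+\alpha
\]
at all sample times. The same relation holds between $y_*$ and $x_*$ if $t_*$ is finite. The triples $(v',v'',\alpha)$ range over a compact set, and each condition is closed. So one triple works for all good times and for the constant values.

Doing this for $j=1,\dots,d$ gives $V'y(\kappa t)=V''x(t)+\text{const}$ for a.e.\ $t\le0$, where $V',V''$ are within $C\beta$ of $V$. Since $|V^{-1}|_\infty\le12$ and $\beta_0$ is small,
\[
y(\kappa t)=Ax(t)+a\quad\text{a.e.},\qquad|A-I|_\infty\le C\beta .
\]

\medskip\noindent\textbf{Step 7: the offset is small.} If $t_*=0$, both inputs are constant, so the last display holds with $\kappa=1$ and $A=I$. In all cases it gives $\LP_1y(0)=A\,\LP_\kappa x(0)+a$. Applying \eqref{eq:shadow} to the coordinate units at time $0$ gives $|\LP_1y(0)-\LP_1x(0)|_\infty\le C\beta$. Also $|\LP_\kappa x(0)-\LP_1x(0)|_\infty\le C\beta$. Hence $|a|_\infty\le C\beta$, and $x,y$ are $C\beta$-affinely close.
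\end{proof}

\subsection{Proof for Theorems~\ref{thm:static} and~\ref{thm:drift}}

We treat both cases together. The words ``close'' and ``perturbation'', and the modulus $\omega$, refer to the case at hand. Take $C_1\ge10^4$, so that the statement of Lemma~\ref{lem:static} also holds in the drifting case, by Lemma~\ref{lem:drift}. We may assume $\eps\le\delta_0$.

\emph{Separators.} For $x,y\in K$ with $H(x)\ne H(y)$, let $r_{xy}$ be the infimum of the $r$ for which they are $r$-close. By \eqref{eq:vanish}, $r_{xy}\in(0,\infty]$. Let $Q_{xy}$, $O_{xy}$, $O'_{xy}$ be given by the separation lemma at level $\beta_{xy}=\min(\beta_0,r_{xy}/(2C_1))$. Shrink the neighborhoods so that on each of them $H$ differs from its value at the center by less than $\eps$.

For $\beta\le\beta_0$ put $\Delta=\omega(2C_1\beta)$. If $|H(x)-H(y)|>\Delta$, then $r_{xy}\ge2C_1\beta$, so $\beta\le\beta_{xy}$. Thus
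\begin{equation}\label{eq:valid}
|H(x)-H(y)|>\Delta\ \Longrightarrow\ Q_{xy}\text{ works under every $\beta$-perturbation.}
\end{equation}

\emph{Thresholds.} For $s\in\mathbb R$, let $Z_s$ be the tree \eqref{eq:cover} for $S_1=\{H\ge s+\eps\}$ and $S_0=\{H\le s\}$, built from $\eps$-fast gates. If $S_1$ is empty, use instead a unit with constant drive $-2$. If only $S_0$ is empty, use constant drive $2$. This construction does not depend on $\beta$. We claim that under every $\beta$-perturbation, at time $0$,
\begin{equation}\label{eq:thermo}
Z_s\text{ is high if }H(u)\ge s+\eps+\Delta,\qquad Z_s\text{ is low if }H(u)\le s-\Delta .
\end{equation}
In the first case, $u\in O_x$ for some $x\in X$, and $H(x)>s+\Delta$. By \eqref{eq:valid}, every $Q_{xy}$ with $y\in Y_x$ is high. In the second case, for each $x\in X$ there is $y\in Y_x$ with $u\in O'_{xy}$. Then $H(y)<s-\Delta+\eps\le H(x)-\Delta$, so $Q_{xy}$ is low. The values of the other separators do not affect the gates' conclusions. This proves \eqref{eq:thermo}.

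\emph{Readout.} Let $N=\lceil1/\eps\rceil$ and $s_k=-1+(2k-1)/N$ for $1\le k\le N$. Follow each $Z_{s_k}$ by at least $\log_2(1/\eps)$ buffers that are $\eps$-fast, and call the last signal $\zeta_k$. By \eqref{eq:contract}, $\zeta_k$ is within $C(\beta+\eps)$ of $g$ when $Z_{s_k}$ is high, and of $-g$ when it is low. By monotonicity, $|\zeta_k|\le g+C(\beta+\eps)$ in all cases. Set
\[
\widehat H=\frac1{gN}\sum_{k=1}^N\zeta_k(0).
\]
The function $\frac1N\sum_k\sign(v-s_k)$ is within $1/N$ of $v$ on $[-1,1]$. So \eqref{eq:thermo} gives $|\widetilde H(u)-H(u)|\le\Delta+C(\beta+\eps)$, including the perturbation of the readout. Rescaling $\eps$ proves both error bounds.

\emph{Layering in the drifting case.} Only parentless units read the input, and we put them in the first layer. Put every other unit in the layer after its deepest parent. A wire that skips layers then enters an AND gate, an OR gate or the readout. Pad each such wire with $\eps$-fast buffers, which preserves all the conclusions above. Give the missing connections weight zero. Their perturbations are included in the noise in \eqref{eq:noise}.

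To obtain the stated rates, choose every $\tau$ in Lemma~\ref{lem:drift} below $1/\Lambda$. Once the finite covers are chosen, lengthening the delays and padding only subdivide the wires of a fixed finite graph. So $W$ stays bounded, while the rates of the delay stages and of the fast units can be made arbitrarily large. \qed

\subsection{Proof for Corollary~\ref{cor:universal} and Theorem~\ref{thm:source}}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
The first claim follows from Theorem~\ref{thm:drift} with $\eps=1/n$, together with \eqref{eq:vanish}. For the second, \eqref{eq:noise} gives, for $\beta\le1$,
\[
\|\tilde z_i-z_i\|_\infty\le9B\beta+B\max_{j\in P_i}\|\tilde z_j-z_j\|_\infty .
\]
At depth at most $L$, this yields $E^{\dr}(\beta)\le E^{\dr}(0)+C_{B,L}\beta$. Let $E^{\dr}(0)\to0$ and apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
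Put $F=\artanh(H/2)$ and $G=F+\dot F\in C(K)$. Along every input, $F_t$ is the bounded solution of $\dot F=-F+G$. Let $M=2\|G\|_\infty+1$, and consider the target $H^\sharp=\artanh(G/M)$.

Apply Theorem~\ref{thm:drift} to $H^\sharp$ with $\eps=1/n$ and $\Lambda=nd$. Use the readout as the drive of a new $1/n$-fast unit with rate at least $\Lambda W$, and call its signal $z$. Append a last layer $\dot h=-h+Mz$, with output $2\tanh h$. To put this model in the form \eqref{eq:source}, choose $f(w_i)=-\lambda_i$ and multiply each row by its rate $\lambda_i$.

Consider a unit other than the last, with $k$ incoming connections, so that $\lambda_i\ge nk$. A perturbation of size $\beta$ in $|\cdot|_2$ changes its row by at most $(\sqrt k+1)\beta$ in $\ell^1$. After division by $\lambda_i$, this is at most $2\beta/n$. The perturbation also multiplies the rate by some $e^\xi$, and hence divides the normalized row by $e^\xi$. For $f=-e^w$ we have $|\xi|\le\beta$. The other two choices of $f$ are $1$-Lipschitz, so $|\xi|\le2\beta/n$.

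In terms of \eqref{eq:model}, these units therefore undergo a $\beta'$-perturbation, with $\beta'=C\beta$ in the first case and $\beta'=C\beta/n$ in the others. For $\beta'\le\beta_0$, shift invariance of $K$ gives
\[
\sup_{t\le0}|Mz(t)-G_t|\le M\big(C\beta'+\omega^{\dr}_{H^\sharp}(C\beta')+2/n\big).
\]
The output of the last layer and its time derivative are Lipschitz in that layer's four parameters and in its input under the sup norm, uniformly over $K$. With nominal parameters and input $G/M$, they equal $H$ and $\dot H$. By \eqref{eq:vanish}, $E(\beta)\to0=E(0)$ as $\beta\to0$.

For the last two choices of $f$, the right-hand side above tends to zero as $n\to\infty$, uniformly in $\beta\le\beta_0$. So $E$ is the perturbation error of the last layer alone, driven by the exact signal $G/M$. This is Lipschitz in $\beta$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:linear}}

\emph{The moduli.} Taking $y(\kappa t)=x(t)$ shows that $\omega^{\st}(r)\ge\Omega(r)$. For the other direction, let $x,y$ be $r$-warp close with $r\le1$, and put $\psi(u)=\log(-\phi(-e^u))$. Then $|\psi(u)-u|\le r$ and $|\log\psi'|\le2r$. A change of variables gives
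\[
|H(x)-H(y)|\le r+\|\psi'\,(q\circ\psi)-q\|_1 .
\]
The average $q_r=r^{-1}\int_0^rq(\cdot+v)\,dv$ satisfies $\|q-q_r\|_1\le\Omega(r)$ and $\|q_r'\|_1\le\Omega(r)/r$. Hence
\[
\|\psi'\,(q\circ\psi)-q\|_1\le2\Omega(r)+\|(\psi'-1)\,(q_r\circ\psi)\|_1+2r\|q_r'\|_1\le4\Omega(r)+Cr .
\]
Since $\Omega$ is subadditive, Theorems~\ref{thm:lower} and~\ref{thm:drift} give the first claim.

If $\rho\ge0$ is nonincreasing and $\kappa>1$, then
\[
|\kappa\rho(\kappa s)-\rho(s)|\le(\kappa-1)\rho(\kappa s)+\rho(s)-\rho(\kappa s).
\]
The integral of the right-hand side is at most $2(1-1/\kappa)\le2\log\kappa$. The case $\kappa<1$ follows by a change of variables.

\emph{The size bound.} Truncate $\rho$ at $T$. The result is a mixture, of total mass at most $1$, of the kernels $S^{-1}1_{[0,S]}$ with $S\le T$. Since $\rho\le1$, the scales $S<\beta$ carry mass at most $\beta$. Discard them, and round the other scales to powers of $1+\beta$. This costs $O(\beta)$ in $L^1$ and leaves $O(\beta^{-1}\log(T/\beta))$ scales.

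For one scale $S$, put $\bar x=\LP_{1/S}x$. Since $x=\bar x+S\dot{\bar x}$,
\[
\frac1S\int_{-S}^0x=\frac1S\int_{-S}^0\bar x+\bar x(0)-\bar x(-S).
\]
The function $\bar x$ is $2/S$-Lipschitz. So the right-hand side is within $O(\beta)$ of a combination of $O(1/\beta)$ samples $\bar x(-s)$, $0<s\le S$, whose coefficients have $\ell^1$ norm at most $3$.

For each sample, take $\lceil1/\beta\rceil$ equally spaced thresholds $\theta\in[-1,1]$. For each threshold, take a unit with rate $1/S$ and drive $x-\theta$, followed by $D_s$ with $\delta=100\beta$. By Lemma~\ref{lem:delay}, its output at time $0$ is within $\delta$ of $g\sign(\bar x(-s)-\theta)$, unless $|\bar x(-s)-\theta|\le C\beta$. The mean of these outputs, divided by $g$, is therefore $\bar x(-s)+O(\beta)$.

All these chains have the same length $O(\beta^{-1}\log^2(1/\beta))$, so they form a stack. It has at most $\beta^{-C}\log T$ units, a readout of norm at most $3/g$, and error $O(\beta)$. \qed

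\end{document}
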